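# SEMIPARAMETRIC MIXTURES OF BINOMIAL REGRESSIONS WITH FEWER TRIALS THAN TEICHER'S BOUND

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a mixture of a point mass at zero and $m$ binomial regressions with $N$ trials. The proportions and the non-crossing success probabilities are nonparametric functions of time. Identification at a single time requires $N\ge 2m$. We show that $m+1$ trials identify generic curves whenever the proportions and the success probabilities lie in Hölder classes of different orders. With $m$ trials no curve is identified, and with equal orders $2m$ trials remain necessary. For $m+1\le N\le 2m-1$ we also find the exact pointwise minimax rate. The assumptions are that the two orders satisfy $s>r\ge 1/2$ with $r$ not an integer, that the components are separated, that the design is regular, and that the rougher curves are uniformly rough. The rate for the smoother curves is then $n^{-(s-r)/\nu}$, where $\nu=\max\{2s+1-r/s,\ s+r+1-r/(2s)\}$. It is attained by a local estimator with two bandwidths.

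*Key words and phrases:* identifiability, minimax rate, mixture of binomial regressions, zero inflation

## 1 Introduction

Environmental records often consist of counts out of a small, fixed number of trials. An example is the number of rain days in a week. Cao and Yao (2012) modeled such counts by a point mass at zero and one binomial component, with a proportion and a success probability that change nonparametrically over time. To describe several wet regimes, one needs the model

$$f(x;\theta(t))=\Big\{1-\sum_{j=1}^m\pi_j(t)\Big\}\mathrm{Bin}(x;N,0)+\sum_{j=1}^m\pi_j(t)\,\mathrm{Bin}(x;N,p_j(t)),\tag{1}$$

where $\theta=(\pi,p)$ and $\mathrm{Bin}(x;N,p)$ is the binomial probability of $x$.

The number of trials limits how far this can go. A mixture of $k$ binomial distributions is identifiable if and only if $N\ge 2k-1$ (Teicher 1961, 1963; Lindsay 1995). For (1), where one component is known, the bound becomes $N\ge 2m$. Weekly counts would therefore support at most three wet regimes.

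The theory of nonparametric mixtures of regressions inherits this restriction. Cao and Yao (2012) assume it with $m=1$, and Wang, Yao and Huang (2014) assume that the mixture at a fixed covariate value is identifiable. The same bound appears in the strong identifiability theory of Do, Do and Nguyen (2022). Covariates are known to help under additional structure, such as a parametric logistic form (Follmann and Lambert 1991) or components that do not depend on the covariate (Henry, Kitamura and Salanié 2014).

We show that a difference in smoothness is enough, even when every parameter varies nonparametrically with the same scalar covariate. Suppose that the proportions are positive and Hölder of order $\alpha$, and that the success probabilities are distinct and Hölder of order $\beta$.

1. If $\alpha\ne\beta$, then $m+1$ trials identify generic curves. It does not matter which order is larger or how small the gap is.
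2. If $N\le m$, or if $\alpha=\beta$ and $N\le 2m-1$, then no curve is identified.
3. Let $m+1\le N\le 2m-1$ and $\alpha\ne\beta$, and put $s=\max(\alpha,\beta)$ and $r=\min(\alpha,\beta)$. Assume that $r\ge1/2$ is not an integer, that the components are separated, that the design is regular, and that the rougher curves satisfy the uniform roughness condition (7) below. Then the pointwise minimax rate for the smoother curves is

$$\Delta_n=n^{-(s-r)/\nu},\qquad \nu=\max(\nu_1,\nu_2),\quad \nu_1=2s+1-\frac rs,\quad \nu_2=s+r+1-\frac r{2s}.\tag{2}$$

For the rougher curves the rate is $\Delta_n+n^{-r/(2r+1)}$. The upper and lower bounds match without logarithmic factors.

The closest use of a smoothness gap is in spatial confounding, where a constant slope can be recovered if the exposure is rougher than the confounder (Paciorek 2010). Datta and Stein (2025) characterize consistent estimability of that slope for Gaussian fields, using local differences. Huang (2026) gives minimax rates for it from finitely many spectral modes. Filtering out a smooth term is an idea from that literature. In (1), however, the rough curves are latent and enter nonlinearly, and the targets are themselves functions. To our knowledge, the thresholds above and the rate (2) are new.

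Section 2 explains the source of identification and constructs the estimator. Section 3 states the theorems. Section 4 interprets the two bandwidths, and Section 5 gives the consequences for weekly counts. All proofs are in the appendix.

## 2 Methods

We observe independent counts $X_i\sim f(\cdot\,;\theta(t_i))$ at times $0\le t_1\le\dots\le t_n\le1$. The curve $\theta$ takes values in

$$\Theta=\Big\{(\pi,p):\ \pi_j>0,\ \sum_j\pi_j<1,\ 0<p_1<\dots<p_m<1\Big\}.$$

For $\sigma>0$ let $k=\lceil\sigma\rceil-1$. The norm $\|g\|_\sigma$ is the maximum of the sup norms of $g,\dots,g^{(k)}$ and the Hölder constant of $g^{(k)}$ with exponent $\sigma-k$. For vector functions we also maximize over coordinates. The corresponding space is $C^\sigma$. Let $\mathcal M(\alpha,\beta)$ be the set of curves $[0,1]\to\Theta$ with $\pi\in C^\alpha$ and $p\in C^\beta$. Polynomials of degree at most $k$ form the space $\mathcal P_k$.

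When $\alpha\ne\beta$, write $u$ for the smoother block of parameters and $v$ for the rougher one:

$$(u,v)=(\pi,p)\ \text{ if }\alpha>\beta,\qquad (u,v)=(p,\pi)\ \text{ if }\alpha<\beta .$$

Thus $u\in C^s$ and $v\in C^r$. Put $\gamma=\min(s,2r,r+1)$, which exceeds $r$, and $\ell=2\lceil s\rceil$.

### 2.1 The smooth combination of moments

For $\vartheta=(\pi,p)\in\Theta$, let $M_k(\vartheta)=\sum_j\pi_jp_j^k$ and $M=(M_1,\dots,M_{m+1})^T$. If $N\ge m+1$, the vector $Y_i$ with entries $\binom{X_i}{k}/\binom Nk$, $k=1,\dots,m+1$, has mean $\mu(t_i)$, where $\mu(t)=M(\theta(t))$.

Let $J=\partial M/\partial v$, an $(m+1)\times m$ matrix. Near $t$, the rough fluctuations of $\mu$ lie to first order in the range of $J(\theta(t))$. One linear combination of the moments is therefore smoother at $t$ than the others. Its coefficient vector $a(\vartheta)$, at $\vartheta=\theta(t)$, is given by

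$$\sum_{k=1}^{m+1}a_k(\vartheta)z^k=\begin{cases}\displaystyle\int_0^z\prod_{j=1}^m(y-p_j)\,dy,& v=p,\\[3mm] \displaystyle z\prod_{j=1}^m(z-p_j),& v=\pi.\end{cases}\tag{3}$$

The success probabilities are the critical points of this polynomial in the first case and its nonzero roots in the second. The second case is a local analogue of the method of Pisarenko (1973).

### 2.2 Estimation when both blocks vary with time

Let $m\ge2$ and fix $t_0\in[0,1]$. Odd-numbered observations provide pilot estimates, and even-numbered ones provide the final estimate.

For an interval $I$, let $n_I$ be the number of even $i$ with $t_i\in I$, and let $\|g\|_I^2$ be the average of $g(t_i)^2$ over these points. Let $\Pi_I$ be the least squares projection onto $\mathcal P_D$ at these points, minus the projection onto $\mathcal P_\ell$. Here $D>\ell$ is a large constant. The matrix $\Pi_I$ is an orthogonal projection that removes polynomial trends.

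**Step 1: pilot estimates.** Divide $[0,1]$ into $\lceil n^{1/(2r+1)}\rceil$ equal cells. On each cell, fit a polynomial of degree $\ell$ to the odd-numbered $Y_i$ by least squares, and call the result $\bar\mu$. Take an interval $I_0\ni t_0$ of length $1/\log n$. Let $\bar a$ be a unit vector minimizing $\|\Pi_{I_0}(a^T\bar\mu)\|_{I_0}$, which is an eigenvector computation. Let $\bar\theta$ minimize

$$|J(\vartheta)^T\bar a|+|M(\vartheta)-\bar\mu(t_0)|$$

over a given compact set $\mathcal K\subset\Theta$.

**Step 2: eliminate the rough block.** Write $w=(u_2,\dots,u_m)$. By Lemma 1 in the appendix, $\vartheta\mapsto(w,M(\vartheta))$ is a local diffeomorphism. Let $\Psi(w,y)$ be its local inverse at $\bar\theta$, and let $\Phi$ be the $u_1$-coordinate of $\Psi$. When the pilot is accurate,

$$u_1(t)=\Phi(w(t),\mu(t))\quad\text{for $t$ near }t_0.\tag{4}$$

So the correct $w$ makes the right side of (4) smooth.

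**Step 3: minimize the estimated roughness.** Put

$$h=n^{-1/\nu},\qquad B=\lceil h^{-r/s}\rceil,\qquad H=Bh.\tag{5}$$

Take a window $W\subset[0,1]$ of length $H$ containing $t_0$, and divide it into $B$ intervals of length $h$. For even $i,i'$ whose times lie in the same interval $I$, let $c_{ii'}=(\Pi_I)_{ii'}/(Bn_I)$. Set all other $c_{ii'}$ to zero.

Let $q$ be an $\mathbb R^{m-1}$-valued polynomial of degree at most $\ell$ in $\tau=(t-t_0)/H$, and let $|q|$ be the Euclidean norm of its coefficients. With $\tau_i=(t_i-t_0)/H$, define

$$R_i(q)=\partial_y\Phi(q(\tau_i),\bar\mu(t_i))^T\{Y_i-\bar\mu(t_i)\},\qquad Z_i(q)=\Phi(q(\tau_i),\bar\mu(t_i))+R_i(q),$$

$$\hat Q(q)=\sum_{i,i'}c_{ii'}Z_i(q)Z_{i'}(q)-\sum_ic_{ii}R_i(q)^2.\tag{6}$$

Let $\hat q$ minimize (6) over $\mathcal Q=\{q:|q-\bar w|\le\eta\}$. Here $\bar w$ is the $w$-part of $\bar\theta$, regarded as a constant polynomial, and $\eta$ is a small constant.

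**Step 4: recover all parameters.** Set $\hat w=\hat q(0)$. Fit a polynomial of degree $\ell$ to the even-numbered $Z_i(\hat q)$ on $W$ by least squares, and let $\hat u_1$ be its value at $t_0$. Put $\hat u=(\hat u_1,\hat w)$, and let $\hat v$ be the $v$-part of $\Psi(\hat w,\bar\mu(t_0))$.

Minimizers are chosen measurably, and the final estimates are truncated to $[0,1]$. If a step is undefined, a fixed point of $\mathcal K$ is returned.

### 2.3 Estimation when one block is constant

If $u$ is known to be constant, we take $s=r+1$ in the definitions of $\gamma$ and $\ell$. We restrict $q$ to constants and replace (5) by $B=1$ and a small fixed $h=H$. For $u=\pi$, this is the $m$-component version of the constant-proportion model of Cao and Yao (2012).

## 3 Statistical Theory

### 3.1 The number of trials needed for identification

Two curves are *equivalent* if they give the same distribution (1) at every $t$. Write $g\in C^\gamma(t)$ if $g(t')-P(t')=O(|t'-t|^\gamma)$ for some polynomial $P$. We call $v$ *irregular at $t$* if $e^Tv\notin C^\gamma(t)$ for every nonzero $e\in\mathbb R^m$.

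**Theorem 3.1.** *Let $\alpha\ne\beta$, $N\ge m+1$ and $\theta\in\mathcal M(\alpha,\beta)$.*

*(a) If $v$ is irregular at $t$, every equivalent $\tilde\theta\in\mathcal M(\alpha,\beta)$ satisfies $\tilde\theta(t)=\theta(t)$.*

*(b) If $v$ is irregular on a dense subset of $[0,1]$, no other member of $\mathcal M(\alpha,\beta)\cup\mathcal M(\beta,\alpha)$ is equivalent to $\theta$.*

*(c) The functions that are irregular at every rational point form a residual and prevalent subset of $C^r([0,1];\mathbb R^m)$.*

Prevalence is the infinite-dimensional version of "almost every" introduced by Hunt, Sauer and Yorke (1992). Part (c) is what we mean by generic. Part (b) shows that identification does not require knowing which block is smoother.

**Theorem 3.2.** *Suppose that $N\le m$, or that $\alpha=\beta$ and $N\le2m-1$. Then for every $\theta\in\mathcal M(\alpha,\beta)$ and every $t_0$, there is an equivalent $\tilde\theta\in\mathcal M(\alpha,\beta)$ with $\tilde\theta(t_0)\ne\theta(t_0)$.*

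If $N\ge2m$, every curve is identified, because a signed measure on at most $2m$ nonzero points vanishes when its moments of orders $1,\dots,2m$ do. Hence the exact threshold for generic identification is $m+1$ when $\alpha\ne\beta$, and $2m$ when $\alpha=\beta$.

### 3.2 Minimax rates when both blocks vary with time

By Theorem 3.2, a curve whose block $v$ also belongs to $C^s$ is not identified when $N<2m$. Uniform estimation therefore requires a lower bound on roughness. Let

$$\operatorname{err}_k(g;I)=\inf_{P\in\mathcal P_k}\sup_I|g-P|.$$

Fix a compact $\mathcal K\subset\Theta$ and constants $L,\kappa>0$. Let $\mathcal F$ consist of the curves $\theta:[0,1]\to\mathcal K$ with $\|u\|_s\le L$, $\|v\|_r\le L$ and

$$\operatorname{err}_{\lfloor r\rfloor}(e^Tv;I)\ge\kappa|I|^r\quad\text{for all intervals }I\subset[0,1]\text{ and all unit vectors }e.\tag{7}$$

Condition (7) says that the Hölder bound is attained, up to a constant, everywhere and in every direction. It is a localized vector version of the self-similarity conditions used for adaptive confidence bands (Giné and Nickl 2010). It is stronger than irregularity, and we do not claim that it is generic.

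Conditions A and B in the appendix require a regular design, $m\ge2$, and $s>r\ge1/2$ with $r$ not an integer.

**Theorem 3.3.** *Assume Conditions A and B and $N\ge m+1$. For $D$ large enough and $\eta$ small enough, there is a constant $C$ such that, for all large $n$ and all $t_0$, the estimator of Section 2.2 satisfies*

$$\sup_{\theta\in\mathcal F}E|\hat u-u(t_0)|\le C\Delta_n,\qquad \sup_{\theta\in\mathcal F}E|\hat v-v(t_0)|\le C\{\Delta_n+n^{-r/(2r+1)}\}.$$

**Theorem 3.4.** *Assume Conditions A and B and $N\le2m-1$. Let $\mathcal K$ have nonempty interior, let $L\ge2$, and let $\kappa$ be small enough. Then $\mathcal F$ is nonempty, and there is $c>0$ such that, for all large $n$, all $t_0$ and all estimators $\tilde u,\tilde v$,*

$$\sup_{\theta\in\mathcal F}E|\tilde u-u(t_0)|\ge c\Delta_n,\qquad \sup_{\theta\in\mathcal F}E|\tilde v-v(t_0)|\ge c\{\Delta_n+n^{-r/(2r+1)}\}.$$

Under these conditions the minimax rate is the same for every $N$ from $m+1$ to $2m-1$. Its exponent tends to zero as $s\downarrow r$, where identification is lost, and to $1/2$ as $s\to\infty$.

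### 3.3 Constant proportions or constant success probabilities

For a constant block, identification does not require roughness.

**Theorem 3.5.** *Let $N\ge m+1$, and let $u$, which may be $\pi$ or $p$, be constant.*

*(a) Fix $u$ and any $m+1$ distinct times. Suppose that the values of $v$ at these times lie outside a certain Lebesgue null subset of $\mathbb R^{m(m+1)}$. Then every $\Theta$-valued curve with constant block $\tilde u$ and the same distributions at these times has $\tilde u=u$.*

*(b) Under Conditions A and B with $r>1/2$, the estimator of Section 2.3, with $D$ large and $\eta,h$ small, satisfies $E|\hat u-u|\le Cn^{-1/2}$ and $E|\hat v-v(t_0)|\le Cn^{-r/(2r+1)}$. These bounds are uniform over the members of $\mathcal F$ with constant $u$.*

## 4 Bandwidth Selection

The choice (5) balances four sources of error, of orders

$$H^s,\qquad h^{s-r},\qquad \frac{h^{-r}}{\sqrt{nH}},\qquad \frac{h^{-2r}}{n\sqrt{hH}}.$$

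The first comes from replacing $w$ by a polynomial on the window. The second is the part of $u_1$ that passes the filter, relative to the rough signal $h^r$. The last two are the linear and quadratic noise terms in (6). Equating the first two gives $H\asymp h^{1-r/s}$. Balancing them against the third gives $\nu_1$, and against the fourth gives $\nu_2$.

The quadratic term dominates exactly when $2s(s-r)<r$. Since $2\nu_2=\nu_1+2r+1$, this is also when $h$ is of smaller order than $n^{-1/(2r+1)}$. In that regime the optimal estimator uses fluctuations of $v$ that are too fine to be estimated individually. Quadratic functionals show a similar change of regime (Bickel and Ritov 1988).

The tuning depends on $r$, $s$ and the constants defining $\mathcal F$. We do not address data-driven tuning or the rates for $r<1/2$.

## 5 Application to Weekly Counts

With $N=7$, the pointwise bound allows $m\le3$ wet regimes. Theorem 3.1 allows $m\le6$ for generic curves with unequal smoothness, and Theorem 3.2 rules out $m\ge7$. For $m=4,5,6$, Theorems 3.3 and 3.4 give the following minimax rates over $\mathcal F$.

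| $(s,r)$ | Smoother block | Rougher block |
|---|---|---|
| $(2,\,1/2)$ | $n^{-6/19}$ | $n^{-1/4}$ |
| $(2,\,3/2)$ | $n^{-2/17}$ | $n^{-2/17}$ |
| $(2,\,9/5)$ | $n^{-4/87}$ | $n^{-4/87}$ |

Rearranging (2) shows that the rougher block keeps the ordinary regression rate $n^{-r/(2r+1)}$ exactly when $(s-r)^2\ge2r^2s$. Any gap in smoothness gives generic identification, but a small gap requires a very long record.

## Appendix

### Technical Conditions

**A.** For some $c_A\ge1$, every interval $I\subset[0,1]$ with $|I|\ge(\log n)^2/n$ contains between $n|I|/c_A$ and $c_An|I|$ design points.

**B.** $m\ge2$, $s>r\ge1/2$, and $r$ is not an integer.

Condition A holds for equally spaced times. It also holds with probability tending to one for independent times with a density bounded away from zero and infinity, and the theorems then apply conditionally on the design.

The constants $c,C>0$ may change from line to line. They and all $o(\cdot)$ terms are uniform in $t_0$ and in $\theta\in\mathcal F$.

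**Lemma 1.** *The following hold on $\Theta$.*

*(i) The Jacobians of $(M_1,\dots,M_m)$ with respect to $\pi$ and with respect to $p$ are nonsingular. So is the Jacobian of $(M_1,\dots,M_{2m})$ with respect to $\vartheta$.*

*(ii) The null space of $J(\vartheta)^T$ is spanned by $a(\vartheta)$. If $a(\vartheta)$ is proportional to $a(\vartheta')$ and $M(\vartheta)=M(\vartheta')$, then $\vartheta=\vartheta'$.*

*(iii) Let $A=(\partial M/\partial u)^Ta$. Then $A_1\ne0$ and $\partial A/\partial v$ is nonsingular.*

*(iv) The map $\vartheta\mapsto(w,M(\vartheta))$ is a local diffeomorphism. If $\Phi$ is the $u_1$-coordinate of its local inverse at $\vartheta$, then the $(m-1)\times m$ matrix $S(\vartheta)=\partial_y\partial_w\Phi(w,M(\vartheta))J(\vartheta)$ is continuous in $\vartheta$ and has rank $m-1$.*

*Proof.* For $P(z)=\sum_{k\ge1}b_kz^k$ we have $\sum_kb_kM_k=\sum_j\pi_jP(p_j)$. Its derivatives in $\pi_j$ and $p_j$ are $P(p_j)$ and $\pi_jP'(p_j)$.

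(i) A left null vector gives a polynomial with $P(0)=0$. In the first case $P$ has degree at most $m$ and $m+1$ zeros. In the second, $P'$ has degree at most $m-1$ and $m$ zeros. In the third, $P$ has degree at most $2m$ and $2m+1$ zeros counted with multiplicity. In each case $P=0$.

(ii) The equation $J^Tb=0$ says that $P'$ vanishes at every $p_j$ if $v=p$, and that $P$ does if $v=\pi$. This gives (3) up to a factor. The polynomial (3) determines $p$. Then $M_1,\dots,M_m$, which are linear in $\pi$, determine $\pi$ by (i).

(iii) If $v=\pi$, then $A_j=\pi_jp_j\prod_{l\ne j}(p_j-p_l)$, and both claims follow. If $v=p$, then $A_j=\int_0^{p_j}\prod_l(y-p_l)\,dy$. The integrand has no zero in $(0,p_1)$, so $A_1\neq0$. Also,

$$\frac{\partial A_j}{\partial p_l}=-\int_0^{p_j}\prod_{i\ne l}(y-p_i)\,dy.$$

If $e$ is a null vector of this matrix, then $\int_0^z\sum_le_l\prod_{i\ne l}(y-p_i)\,dy$ has degree at most $m$ and vanishes at $0,p_1,\dots,p_m$. It is therefore zero. Evaluating its derivative at $p_l$ gives $e_l=0$.

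(iv) The matrix $(\partial M/\partial u_1,\ J)$ is nonsingular, because $J$ has rank $m$, $a^TJ=0$ and $A_1\ne0$. This gives the local inverse $\Psi$. Differentiate $M(\Psi(w,y))=y$ in $w$ and multiply by $a^T$ to obtain

$$\partial_w\Phi(w,M(\vartheta))=-(A_2,\dots,A_m)^T/A_1.$$

The matrix $S$ is the $v$-derivative of this expression. It has rank $m-1$ by (iii), since $A\mapsto(A_2,\dots,A_m)/A_1$ is a submersion. ∎

**Lemma 2.** *Let $0<r<s$, $\|u\|_s\le L$, $\|v\|_r\le L$, $0<H\le1$ and $\tau(t)=(t-t_0)/H$. Fix $t_*$ with $|\tau(t_*)|\le1$. Suppose that the derivatives of $g(\tau,\vartheta)$ up to order $\ell+1$ are bounded by $C_g$, for $|\tau|\le1$ and $\vartheta$ in a ball of fixed radius about $\theta(t_*)$. Then there is $P\in\mathcal P_\ell$ such that*

$$\big|g(\tau(t),\theta(t))-\partial_vg(\tau(t_*),\theta(t_*))^Tv(t)-P(t)\big|\le CC_g\Big\{b^\gamma+\frac{b^{r+1}}H+\Big(\frac bH\Big)^{\ell+1}\Big\}$$

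*whenever $b=|t-t_*|\le c$ and $|\tau(t)|\le1$. For $H=1$ the right side is at most $CC_gb^\gamma$.*

*Proof.* Let $T=(T_u,T_v)$ be the Taylor polynomials at $t_*$, of degrees $\lceil s\rceil-1$ and $\lceil r\rceil-1$. Then $|u-T_u|\le Cb^s$ and $|v-T_v|\le Cb^r$. Both $\theta(t)$ and $T(t)$ lie within $Cb^{\min(r,1)}$ of $\theta(t_*)$. By the mean value theorem,

$$g(\tau,\theta)-g(\tau,T)=\partial_vg(\tau(t_*),\theta(t_*))^T(v-T_v)+O\big(C_g\{b^s+b^r(b^{\min(r,1)}+b/H)\}\big).$$

The $(\ell+1)$th derivative of $t\mapsto g(\tau(t),T(t))$ is $O(C_gH^{-\ell-1})$. Replace this function by its Taylor polynomial of degree $\ell$, and absorb the term in $T_v$ into $P$. ∎

*Proof of Theorem 3.1.*

Lemma 2 with $H=1$ and $g=a^TM$ shows that, for every $a\in\mathbb R^{m+1}$ and every fixed $t$,

$$a^T\mu(\cdot)-\{J(\theta(t))^Ta\}^Tv(\cdot)\in C^\gamma(t).\tag{8}$$

Equivalent curves share the same $\mu$. Let $\tilde a$ be the vector (3) for $\tilde\theta(t)$. Applying (8) to $\tilde\theta$ gives $\tilde a^T\mu\in C^\gamma(t)$. If $v$ is irregular at $t$, applying (8) to $\theta$ then gives $J(\theta(t))^T\tilde a=0$. Hence $\tilde a$ is proportional to $a(\theta(t))$, and Lemma 1(ii) proves (a).

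For $\tilde\theta\in\mathcal M(\alpha,\beta)$, part (b) follows by continuity. Suppose instead that $\tilde\theta\in\mathcal M(\beta,\alpha)$. The same argument shows that the two polynomials (3), now one of each type, are proportional on a dense set, and hence everywhere. One of the two curves has success probabilities $p^{(1)}\in C^s$. The other has proportions in $C^s$, and its success probabilities are the zeros of the derivative of $z\prod_j(z-p_j^{(1)})$. These zeros are simple, so they also belong to $C^s$. Thus $\mu\in C^s$. At an irregular point, (8) then forces $J=0$, a contradiction.

For (c), fix $t$ and let $\mathcal N_t$ be the set of $v\in C^r$ that are not irregular at $t$. For each integer $k$, consider the $v$ that satisfy $|e^Tv(t')-P(t')|\le k|t'-t|^\gamma$ on $[0,1]$, for some unit $e$ and some $P\in\mathcal P_\ell$ with coefficients bounded by $k$. These sets are closed by compactness, and their union is $\mathcal N_t$.

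Choose distinct non-integers $\gamma_1,\dots,\gamma_m$ in $(r,\gamma)$, and put $g_j(t')=|t'-t|^{\gamma_j}$. These functions lie in $C^r$ and are linearly independent modulo $C^\gamma(t)$. So there are linear functionals $\lambda_i$ on $C^r$ that vanish on $C^r\cap C^\gamma(t)$ and satisfy $\lambda_i(g_j)=1\{i=j\}$. If $v+yg\in\mathcal N_t$ for a real $y$, then $-y$ is an eigenvalue of the matrix $(\lambda_i(v_j))$.

Thus $\mathcal N_t$ meets each line parallel to $g$ in at most $m$ points. It follows that $\mathcal N_t$ is meagre and that its complement is prevalent. Countable intersections preserve both residuality and prevalence (Hunt, Sauer and Yorke 1992), which proves (c). ∎

*Proof of Theorem 3.2.*

The distribution (1) is an affine function of $M_1,\dots,M_N$. Let $\psi$ be a smooth function supported near $t_0$ with $\psi(t_0)=1$, and let $\epsilon>0$ be small.

Suppose $N\le m$, and label the blocks either way if $\alpha=\beta$. By Lemma 1(i), $\vartheta\mapsto(u,M_1,\dots,M_m)$ is a local diffeomorphism. Add $\epsilon\psi$ to $u_1$, and solve for $\tilde v$ so that $M_1,\dots,M_m$ are unchanged. Then $\tilde u\in C^s$ and $\tilde v\in C^r$, as required.

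For the second case, Lemma 1(i) gives a smooth map

$$\Gamma(\vartheta,y)=\vartheta+y\,\Gamma_1(\vartheta,y),\tag{9}$$

defined for small $y$ and for $\vartheta$ near any given point of $\Theta$, that preserves $M_1,\dots,M_{2m-1}$ and adds $y$ to $M_{2m}$. If $\alpha=\beta$, take $\tilde\theta=\Gamma(\theta,\epsilon\psi)$ near $t_0$ and $\tilde\theta=\theta$ elsewhere. ∎

**Lemma 3.** *Assume Conditions A and B. For large $n$, the following hold for all intervals with $|I|\ge n^{-1/(r+1)}$.*

*(i) The value at any point of $I$ of a least squares polynomial fit of fixed degree is a linear combination of the data with weights $O(1/(n|I|))$. This holds for either half of the sample. In particular, $|(\Pi_I)_{ii'}|\le C/(n|I|)$.*

*(ii) If $D$ is large enough, then $\|\Pi_I(e^Tv)\|_I\ge c|e||I|^r$ for all $\theta\in\mathcal F$ and $e\in\mathbb R^m$.*

*Proof.* By Markov's inequality for polynomials, a polynomial of fixed degree exceeds half its maximum modulus on a fixed fraction of $I$. Condition A then gives $\sup_I|P|\le C\|P\|_I$, and likewise for the odd-numbered points. The empirical orthonormal polynomials are therefore bounded, which proves (i).

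For (ii), let $|e|=1$, $g=e^Tv$ and $k=\lfloor r\rfloor$. Let $T$ be a Taylor polynomial of $g$ of degree $k$ at a point of $I$, and let $P$ be the least squares fit to $g$ in $\mathcal P_\ell$. Then $|g-T|\le C|I|^r$ on $I$, and (i) gives $|P-T|\le C|I|^r$. Markov's inequality yields $|P^{(k+1)}|\le C|I|^{r-k-1}$.

Applying (7) to a subinterval of length $\sigma|I|$, we get

$$\kappa\sigma^r|I|^r\le\sup_I|g-P|+C\sigma^{k+1}|I|^r.$$

Since $k+1>r$, a small fixed $\sigma$ gives $\sup_I|g-P|\ge c|I|^r$.

After $I$ is rescaled to unit length, both $|I|^{-r}(g-T)$ and $|I|^{-r}(P-T)$ have bounded Hölder constants with exponent $\min(r,1)$. So $|g-P|\ge c|I|^r/2$ on a subinterval of fixed relative length. Hence $\|g-P\|_I\ge c_1|I|^r$, with $c_1$ independent of $D$. Jackson's theorem gives $\operatorname{err}_D(g;I)\le CD^{-r}|I|^r$. Therefore $\|\Pi_Ig\|_I\ge(c_1-CD^{-r})|I|^r$. ∎

*Proof of Theorem 3.3.*

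Put $\delta_n=n^{-r/(2r+1)}\log n$. Condition B gives $\nu_1>2s$, $\nu_2>r+1$ and $\delta_n^2\le n^{-1/2}\log^2n$. From (5), for large $n$,

$$H^s\asymp h^{s-r}=\Delta_n,\quad nHh^{2s}\ge1,\quad n^2Hh^{2s+2r+1}\ge1,\quad nh^{r+1}\ge1,\quad \delta_n^2\le h^s.\tag{10}$$

Also $h/H\asymp h^{r/s}$ and $\ell+1>s$. Thus the expression in braces in Lemma 2 is $o(h^r)$ for $b\le h$.

*The pilot estimates.* By Lemma 3(i), the bias and standard deviation of $\bar\mu(t)$ are $O(n^{-r/(2r+1)})$. Hoeffding's inequality for the fitted coefficients, with a union bound over cells, shows that

$$\sup_t|\bar\mu(t)-\mu(t)|\le\delta_n$$

with probability at least $1-1/n$. The complementary event contributes $O(1/n)$ to the risk. From now on we condition on an odd-numbered sample for which this bound holds.

Let $b=1/\log n$ and $J_0=J(\theta(t_0))$. Lemma 2 gives, for all unit $a$,

$$\big\|\Pi_{I_0}\{a^T\bar\mu-(J_0^Ta)^Tv\}\big\|_{I_0}\le C(b^\gamma+\delta_n).$$

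Compare $\bar a$ with a unit null vector of $J_0^T$ and use Lemma 3(ii). This gives

$$|J_0^T\bar a|\le Cb^{-r}(b^\gamma+\delta_n)=o(1).$$

The criterion defining $\bar\theta$ is therefore $o(1)$ at $\theta(t_0)$, and hence at $\bar\theta$. Any limit point $(\vartheta,\vartheta',a)$ of $(\theta(t_0),\bar\theta,\bar a)$ satisfies $J(\vartheta)^Ta=J(\vartheta')^Ta=0$ and $M(\vartheta)=M(\vartheta')$. Lemma 1(ii) and compactness now give $|\bar\theta-\theta(t_0)|=o(1)$ uniformly.

By compactness of $\mathcal K$, the inverse $\Psi$ is defined on a ball of fixed radius, and its derivatives of each order are uniformly bounded. For small $\eta$ and large $n$, Steps 2–4 are therefore well defined and (4) holds on $W$. Let $q_0$ be the Taylor polynomial of $w$ at $t_0$ of degree $\lceil s\rceil-1$, written in the variable $\tau$. Then $q_0\in\mathcal Q$, and $|q_0-w|\le CH^s$ on $W$.

Define $F_q(t)=\Phi(q(\tau(t)),\mu(t))$ and the seminorm

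$$[g]^2=\sum_{i,i'}c_{ii'}g(t_i)g(t_{i'})=B^{-1}\sum_I\|\Pi_Ig\|_I^2.$$

Note that $\|\Pi_Ig\|_I\le\operatorname{err}_\ell(g;I)$.

*The contrast at $q_0$.* By (4), $F_{q_0}=u_1+\chi^T(q_0-w)$, where

$$\chi=\int_0^1\partial_w\Phi\big(w+\sigma(q_0-w),\mu\big)\,d\sigma.$$

As functions of $t\in W$, $\chi$ is bounded in $C^r$ and $q_0-w$ is bounded in $C^s$. On each interval $I$, replace both by their Taylor polynomials. The product of these polynomials lies in $\mathcal P_\ell$, and the error is $O(h^rH^s+h^s)$. Since $\operatorname{err}_\ell(u_1;I)\le Ch^s$, (10) gives

$$[F_{q_0}]\le Ch^s.\tag{11}$$

*Separation.* Let $q\in\mathcal Q$ and $\varrho=q-q_0$. Then $F_q(t)-F_{q_0}(t)=g(\tau(t),\theta(t))$, where

$$g(\tau,\vartheta)=\varrho(\tau)^T\int_0^1\partial_w\Phi\big(q_0(\tau)+\sigma\varrho(\tau),M(\vartheta)\big)\,d\sigma.$$

Lemma 2 applies with $C_g=C|\varrho|$. At the midpoint of $I$, with rescaled time $\tau_I$, we have $\partial_vg=S_I^T\varrho(\tau_I)$ for a matrix $S_I$ within $C\eta+o(1)$ of $S(\bar\theta)$. For small $\eta$, Lemma 1(iv) gives $|\partial_vg|\ge c|\varrho(\tau_I)|$. Lemmas 2 and 3(ii) then yield

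$$\|\Pi_I(F_q-F_{q_0})\|_I\ge ch^r|\varrho(\tau_I)|-o(h^r)|\varrho|.$$

The $\tau_I$ are equally spaced in a subinterval of $[-1,1]$ of length one, and $B\to\infty$. Hence $B^{-1}\sum_I|\varrho(\tau_I)|^2\ge c|\varrho|^2$, and

$$[F_q-F_{q_0}]\ge ch^r|q-q_0|.\tag{12}$$

*The noise.* Put $\varepsilon_i(q)=\partial_y\Phi(q(\tau_i),\bar\mu(t_i))^T\{Y_i-\mu(t_i)\}$. Write

$$Z_i=G_q(t_i)+\varepsilon_i,\qquad R_i=\bar R_i+\varepsilon_i.$$

The $\varepsilon_i$ are independent, centered and bounded. The other terms are nonrandom, and Taylor's formula gives $G_q-F_q=O(\delta_n^2)$ and $\bar R_i=O(\delta_n)$. Lemma 2 and (10) give $[G_q]\le Ch^r$. All these statements also hold for $q$-derivatives of any fixed order, since those have the same form with $\Phi$ replaced by one of its derivatives times a power of $\tau$.

Expanding (6) gives $\hat Q(q)=[G_q]^2+U(q)$, where

$$U=2\sum_{i,i'}c_{ii'}G_q(t_i)\varepsilon_{i'}+\sum_{i\ne i'}c_{ii'}\varepsilon_i\varepsilon_{i'}-2\sum_ic_{ii}\bar R_i\varepsilon_i-\sum_ic_{ii}\bar R_i^2.$$

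By Lemma 3(i) and $Bn_I\asymp nH$,

$$\sum_{i'}\Big\{\sum_ic_{ii'}g(t_i)\Big\}^2\le\frac{C[g]^2}{nH},\qquad \sum_{i,i'}c_{ii'}^2\le\frac C{n^2hH},\qquad \sum_ic_{ii}\le\frac C{nh}.$$

By independence and the Leibniz rule, $U(q)$ and each of its derivatives of fixed order have root mean square at most

$$C\Big\{\frac{h^r}{\sqrt{nH}}+\frac1{n\sqrt{hH}}+\frac{\delta_n^2}{nh}\Big\}.\tag{13}$$

By (10), this is at most $Ch^{s+r}$. Let $V=\sup_{\mathcal Q}|\nabla U|$. The ball $\mathcal Q$ has fixed radius and dimension, so the Sobolev inequality bounds $V$ by the $L^2(\mathcal Q)$ norms of finitely many derivatives of $U$. Thus $EV\le Ch^{s+r}$.

*Conclusion.* From (10)–(12),

$$[G_{q_0}]\le Ch^s,\qquad [G_q]\ge ch^r|q-q_0|-Ch^s.$$

Since $\hat Q(\hat q)\le\hat Q(q_0)$, we also have $[G_{\hat q}]^2\le[G_{q_0}]^2+V|\hat q-q_0|$. Therefore

$$|\hat q-q_0|\le C(h^{s-r}+h^{-2r}V),\qquad E|\hat q-q_0|\le C\Delta_n.$$

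This bounds the error of $\hat w$, because $q_0(0)=w(t_0)$. Next,

$$Z_i(\hat q)=u_1(t_i)+\varepsilon_i(q_0)+O(|\hat q-q_0|+H^s+\delta_n^2).$$

Lemma 3(i) and (10) give $E|\hat u_1-u_1(t_0)|\le C\{\Delta_n+(nH)^{-1/2}\}\le C\Delta_n$. Finally, $\Psi$ is Lipschitz, so

$$|\hat v-v(t_0)|\le C\{|\hat w-w(t_0)|+|\bar\mu(t_0)-\mu(t_0)|\}.$$

Averaging over the odd-numbered sample completes the proof. ∎

*Proof of Theorem 3.4.*

The construction moves the coarse part of a rough curve along the map (9), which leaves its distribution unchanged. Only the fine part can then reveal the move. When $\nu_2>\nu_1$, we also randomize the signs of the fine part, a device familiar from Bickel and Ritov (1988) and Birgé and Massart (1995).

*Uniformly rough curves.* Let $k=\lfloor r\rfloor$. Choose a smooth $\varphi:\mathbb R\to\mathbb R^m$ with compact support in $(0,1)$ and linearly independent coordinates. Then

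$$c_\varphi=\min_{|e|=1}\operatorname{err}_k(e^T\varphi;[0,1])>0.$$

For an integer $\lambda\ge2$ and arbitrary signs $\xi_{ji}$, put

$$g=\sum_{j\ge0}g_j,\qquad g_j(t)=\lambda^{-jr}\sum_{i=0}^{\lambda^j-1}\xi_{ji}\,\varphi(\lambda^jt-i).$$

We have $\|g_j^{(l)}\|_\infty\le C_l\lambda^{j(l-r)}$. Since $k<r<k+1$,

$$|g^{(k)}(t)-g^{(k)}(t')|\le C\sum_j\lambda^{j(k-r)}\min(1,\lambda^j|t-t'|)\le C|t-t'|^{r-k}.$$

So $\|g\|_r\le C$ for all choices of signs.

Consider a cell $[i\lambda^{-j},(i+1)\lambda^{-j}]$ of level $j$. On it, the finer levels total at most $C\lambda^{-jr}/(\lambda^r-1)$. The coarser levels are within $C\lambda^{-jr}/(\lambda^{k+1-r}-1)$ of $\mathcal P_k$. These two constants $C$ do not depend on $\lambda$. For a large fixed $\lambda$, the error $\operatorname{err}_k$ of $e^Tg$ on the cell is therefore at least $c_\varphi\lambda^{-jr}/2$ for every unit $e$. Every interval $I$ contains a cell of length at least $|I|/(2\lambda)$. Hence $g$ satisfies (7) with a constant $\kappa_1>0$ that does not depend on the signs.

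Fix an interior point $(u^0,v^0)$ of $\mathcal K$ and a small $\epsilon>0$, and suppose $\kappa\le\epsilon\kappa_1/2$. All curves $(u^0,v^0+\epsilon g)$ belong to $\mathcal F$. They remain in $\mathcal F$ after adding any $d=(d_u,d_v)$ with $\|d_u\|_s+\|d_v\|_r$ below a fixed small constant.

*Two families of curves.* In this proof, let $h=\lambda^{-j_0}$ satisfy $h\le n^{-1/\nu}<\lambda h$. Put $H=h^{1-r/s}$ and $\Delta=c_0h^{s-r}$, with $c_0$ small. Taking all signs positive, define

$$\theta^c=\Big(u^0,\ v^0+\epsilon\sum_{j<j_0}g_j\Big),\qquad \zeta=\epsilon\sum_{j\ge j_0}g_j,$$

so that $|\zeta|\le Ch^r$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. With $\Gamma$ from (9) and $\tau=(t-t_0)/H$, set

$$d(t)=\Gamma\big(\theta^c(t),\Delta\psi(\tau)\big)-\theta^c(t)=\Delta\psi(\tau)\,\Gamma_1\big(\theta^c(t),\Delta\psi(\tau)\big).$$

For a sign function $\xi(t)$ that is constant on each cell of length $h$, define

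$$\theta_\xi=\theta^c+(0,\xi\zeta),\qquad \tilde\theta_\xi=\theta_\xi+d.$$

For integers $1\le l<s$, the $l$th derivative of $\theta^c$ is bounded by $C\max(1,h^{r-l})\le CH^{-l}$. Its Hölder constant of order $s$ is at most $C\sum_{j<j_0}\lambda^{j(s-r)}\le CH^{-s}$. Thus $\theta^c$ is bounded in $C^s$ as a function of $\tau$, and so is $d/\Delta$. It follows that

$$\|d\|_s\le C\Delta H^{-s}=Cc_0.$$

For small $c_0$, both families therefore lie in $\mathcal F$.

The vector $\Gamma_1(\vartheta,0)$ is nonzero and is annihilated by the Jacobian of $(M_1,\dots,M_m)$. By Lemma 1(i), neither of its two blocks can vanish. Hence, for small $\epsilon$ and large $n$,

$$|d_u(t_0)|\ge c\Delta,\qquad |d_v(t_0)|\ge c\Delta.\tag{14}$$

*The divergence.* Since $N\le2m-1$,

$$f_i:=f(\cdot\,;\theta^c(t_i))=f(\cdot\,;\theta^c(t_i)+d(t_i)).$$

For $\xi(t_i)=\pm1$, write the probability ratios under the two families as

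$$f(\cdot\,;\theta_\xi(t_i))/f_i=1\pm\rho_i+\omega_i,\qquad f(\cdot\,;\tilde\theta_\xi(t_i))/f_i=1\pm\tilde\rho_i+\tilde\omega_i.$$

All four functions $\rho_i,\omega_i,\tilde\rho_i,\tilde\omega_i$ have mean zero under $f_i$. The probabilities $f$ are polynomial in $\vartheta$ and bounded below on $\mathcal K$. Taylor expansion of their odd and even parts in $\zeta$ gives

$$|\rho_i|+|\tilde\rho_i|\le Ch^r,\quad |\omega_i|+|\tilde\omega_i|\le Ch^{2r},\quad |\rho_i-\tilde\rho_i|\le C\Delta h^r,\quad |\omega_i-\tilde\omega_i|\le C\Delta h^{2r}.\tag{15}$$

The two families agree where $|t-t_0|>H$.

Suppose first that $\nu=\nu_1$, and take $\xi\equiv1$. By (15), the Kullback–Leibler divergence between the two joint laws is at most

$$CnH\Delta^2h^{2r}=Cc_0^2nh^{\nu_1}\le Cc_0^2.$$

Now suppose that $\nu=\nu_2>\nu_1$. Then $\nu<2r+1$, so $nh^{2r+1}\le1$. Keep the sign positive on the cell containing $t_0$. This cell contributes at most $Cnh\Delta^2h^{2r}\le Cc_0^2$ to the divergence. Give the other cells independent uniform signs. The two mixture laws are then products over cells.

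A cell contains at most $Cnh$ observations. Relative to $\prod_if_i$, the first mixture has density

$$\Lambda=\tfrac12\sum_\pm\prod_i(1\pm\rho_i+\omega_i)$$

on that cell, and the second has the analogous density $\tilde\Lambda$. By the arithmetic–geometric mean inequality,

$$\Lambda\ge\prod_i\{(1+\omega_i)^2-\rho_i^2\}^{1/2}\ge\exp(-Cnh^{2r+1})\ge c.$$

Expand $\Lambda-\tilde\Lambda$ as a sum over subsets of the observations in the cell. Terms for different subsets are orthogonal under $\prod_if_i$. By (15), a singleton term is at most $C\Delta h^{2r}$, because the odd parts cancel. By telescoping the products, a term of size $j\ge2$ is at most $j\Delta(Ch^r)^j$. The chi-squared divergence on the cell is thus at most

$$C\Delta^2\Big\{nh^{4r+1}+\sum_{j\ge2}\frac{j^2(Cnh^{2r+1})^j}{j!}\Big\}\le C\Delta^2n^2h^{4r+2}.$$

This also bounds the Kullback–Leibler divergence on the cell. At most $CH/h$ cells contribute, for a total of at most

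$$C\Delta^2n^2Hh^{4r+1}=Cc_0^2(nh^{\nu_2})^2\le Cc_0^2.$$

In both cases, a small $c_0$ makes the total variation distance at most $1/2$, by Pinsker's inequality. The parameter at $t_0$ is nonrandom under each mixture, and the two values differ by $d(t_0)$. Le Cam's two-point inequality and (14) give the lower bound $c\Delta_n$ for both blocks.

Finally, let $b=n^{-1/(2r+1)}$. Add $c_0b^r\psi((t-t_0)/b)$ to the first coordinate of $v$ in the curve $(u^0,v^0+\epsilon g)$. This perturbation has $C^r$ norm at most $Cc_0$, so the new curve lies in $\mathcal F$. The divergence is at most $Cc_0^2nb^{2r+1}=Cc_0^2$. Le Cam's inequality gives the additional lower bound $cn^{-r/(2r+1)}$ for $v(t_0)$. ∎

*Proof of Theorem 3.5.*

(a) We use three facts about semialgebraic sets (van den Dries 1998). They admit semialgebraic selections. A semialgebraic function on an open set is continuously differentiable on a dense open subset. A family whose fibers have dimension at most $k$, over a base of dimension at most $l$, has dimension at most $k+l$, and so do its projections.

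For $\tilde u\ne u$, let $\mathcal B(\tilde u)$ be the set of $v$ for which $M(u,v)=M(\tilde u,\tilde v)$ for some $\tilde v$, with both points in $\Theta$. If this set had an interior point, we could choose $\tilde v$ differentiably in $v$ on an open set. Differentiation would give

$$J(u,v)=J(\tilde u,\tilde v)\,\partial\tilde v/\partial v.$$

Then $a(\tilde u,\tilde v)$ would annihilate $J(u,v)$, and Lemma 1(ii) would force $\tilde u=u$. Hence $\dim\mathcal B(\tilde u)\le m-1$. The exceptional set $\bigcup_{\tilde u\ne u}\mathcal B(\tilde u)^{m+1}$ has dimension at most $m+(m+1)(m-1)<m(m+1)$, so it is null.

(b) Follow the proof of Theorem 3.3 with $q_0=w$. The pilot analysis is unchanged. For small fixed $h$ and large $n$, identity (4) holds on $W$, and $S_I$ is within $C(\eta+h^{\min(r,1)})+o(1)$ of $S(\bar\theta)$.

Now $F_{q_0}=u_1$ is constant, so $[F_{q_0}]=0$. The function $g$ in the separation step does not depend on $\tau$. Lemma 2 therefore applies with $H=1$ and gives a remainder of at most $Ch^\gamma|\varrho|$. Since $\gamma>r$, (12) holds for small fixed $h$.

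The bound (13) is now $O(n^{-1/2})$, and $\delta_n^2=o(n^{-1/2})$ because $r>1/2$. Thus $E|\hat q-q_0|\le C(\delta_n^2+EV)\le Cn^{-1/2}$. The bounds for $\hat u_1$ and $\hat v$ follow as before, with the term $H^s$ absent. ∎
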